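# When Is the Spectral Product Squared? Minimax Rates for Deep Contrastive Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-based guarantees for deep contrastive learning contain the square of the product $S$ of the layers' spectral norms, whereas those for ordinary classification contain a single product. They therefore ask for about $S^4$ samples instead of $S^2$. In this paper, we determine when this cost is real. Consider $N$ balanced latent classes and $n$ tuples with $k\le N$ negatives each, and suppose that some network has contrastive hinge risk at most $k\lambda/N$. For ReLU networks of fixed depth at least four, with $(2,1)$-norm constraints comparable to the spectral ones, we prove that the worst-case minimax downstream error is
$$\min\Big\{1,\ \ \lambda^{1/3}+\frac{NS^2}{n},\ \ \lambda+\frac{S^4}{n}\Big\}$$
up to logarithmic factors. Thus the square can be removed when $N\ll S^2$, and the exact price is a cube root of the approximation error. The upper bounds extend to every depth and to arbitrary norm constraints. They include a single-product bound for a linear probe on any network trained on a labeled pool. We also show that the square cannot be removed from uniform convergence bounds for the contrastive risk, and that empirical risk minimization can need quadratically more samples than an optimal learner.

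## 1 Introduction

In Contrastive Representation Learning (CRL), a learner receives tuples $(x_j,x_j^+,x_{j1}^-,\dots,x_{jk}^-)$, $1\le j\le n$, in which the anchor $x_j$ resembles $x_j^+$ and differs from the $k$ negatives. It usually selects an encoder $f:\mathcal X\to\mathbb R^d$ by minimizing
$$\widehat{\mathrm L}_{\rm un}(f)=\frac1n\sum_{j=1}^n\ell\Big(\big\{f(x_j)^\top(f(x_j^+)-f(x_{ji}^-))\big\}_{i=1}^k\Big),\qquad \ell(v)=\max_i\,(1-v_i)_+ .$$
A classifier is then built on the encoder. A basic question is whether this needs more data than ordinary classification with the same architecture.

Arora et al. (2019) introduced the standard statistical model for CRL, and Lei et al. (2023) reduced the dependence on $k$ to a logarithm. For deep encoders, Hieu et al. (2025) replaced products of Frobenius norms by the spectral complexity $\Gamma$ of Bartlett et al. (2017), which is proportional to the product $S$ of spectral norms. One discrepancy with classification remained. The margin bound for a classifier is $\tilde O(\Gamma/\sqrt n)$, but their contrastive bound is $\tilde O(S\Gamma/\sqrt n)$, because the loss multiplies two network outputs. Loss augmentation improves this to $\tilde O(R\Gamma/\sqrt n)$, where $R\le S$ is the observed output norm. The extra factor can still be exponential in the depth.

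In this work, we show that the extra factor is unavoidable for empirical risk minimization (ERM), but often avoidable for the learning problem. The starting point is elementary. Suppose that every triplet from two classes has zero hinge loss, including those whose anchor and positive coincide. By multilinearity, any $u,v$ in the convex hulls of the two embedded classes satisfy
$$\|u-v\|^2=u^\top(u-v)+v^\top(v-u)\ge2. \tag{1}$$
The classes are then separated by a distance that does not depend on $R$. To classify, it is enough to know the encoder to constant accuracy, although evaluating its contrastive loss requires accuracy $1/R$.

Most of our work goes into finding the correct form of (1) when the loss is nonzero and there are many classes, and into proving that the resulting rate is optimal.

## 2 Related Work

The closest work is Hieu et al. (2025), whose model and network covering bound we use. Hieu and Ledent (2025, 2026) study tuples formed from a reusable labeled pool. Their bounds involve covering numbers of the tuple loss class, so their norm-based instances retain the output-norm factor. Li et al. (2026) study consistency and generalization of contrastive objectives. Alon et al. (2024) and Arvanitakis et al. (2026) obtain optimal sample complexities for unconstrained embeddings of a finite set. Their triplet distributions are arbitrary, so (1) is not available there.

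Margin bounds with a single spectral product are due to Bartlett et al. (2017). Covers that are uniform over the sample were developed by Zhang (2002) and Ledent et al. (2021). A quadratic gap between the margin of a kernel and its margin as a similarity function was found by Srebro (2007); see also Balcan et al. (2008). Inequality (1) is in the same spirit but goes in the opposite direction. Our proofs also use reduced convex hulls (Bennett and Bredensteiner, 2000), Maurey's sampling argument (Pisier, 1981), sample compression (Littlestone and Warmuth, 1986), relative margin bounds (Bartlett, 1998) and the method of Assouad (1983).

## 3 Problem Formulation

There are $N\ge2$ latent classes with prior $\rho$ and conditional laws $\mathcal D_c$ on $\mathcal X$. Let $\bar{\mathcal D}_c$ be the law of an input given that its class is not $c$. A tuple is generated by drawing $c\sim\rho$ and then, independently, $x,x^+\sim\mathcal D_c$ and $x_1^-,\dots,x_k^-\sim\bar{\mathcal D}_c$.

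**Definition 1 (Risks).** The *unsupervised risk* $\mathrm L_{\rm un}(f)$ is the expected hinge loss of $f$ on a tuple. For a classifier $h$, let $\operatorname{err}(h)=\mathbb P_{c\sim\rho,\,x\sim\mathcal D_c}(h(x)\ne c)$, where abstention counts as an error. Since tuples do not name the classes, the *downstream error* is $\operatorname{err}^*(h)=\min_\pi\operatorname{err}(\pi\circ h)$, the minimum being over permutations of $[N]$.

The hinge loss is at most twice the logistic loss $\log(1+\sum_ie^{-v_i})$. Our upper bounds on classification error therefore also hold in terms of the logistic risk.

| Reference | Setting | Sample size | Result |
|---|---|---|---|
| Hieu et al. (2025) | Uniform convergence | $\tilde O(S^2\Gamma^2)$ | – |
| Hieu et al. (2025) | With loss augmentation | $\tilde O(R^2\Gamma^2)$ | – |
| Ours | Labeled pool, any interpolating network | $\tilde O(\Gamma^2+N\Gamma R)$ | Thm. 1 |
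| Ours | Unlabeled tuples | $\tilde O(\Gamma^2+N\Gamma R)$ | Thm. 2 |
| Ours | Every learner | $\Omega(S^2+NSR)$ | Thm. 3 |
| Ours | Worst-case ERM | $\Omega(S^2R^2)$ | Thm. 4 |

*Table 1: Sample sizes for a small constant error when zero risk is attainable, $N\le SR$ and $S\le\Gamma$.*

## 4 Main Results

### 4.1 Contributions

1. **A single-product generalization bound (Thm. 1).** It holds for all networks in the class simultaneously and makes no assumption on the data distribution.
2. **The minimax rate (Thms. 2 and 3).** We obtain the same rate from unlabeled tuples and prove a matching lower bound for ReLU networks.
3. **Suboptimality of ERM (Thm. 4).** The square in the earlier bounds is tight, and an empirical risk minimizer can be useless long after the problem has become learnable.

### 4.2 Notations

The class $\mathcal F_{\mathcal A}$ consists of the networks $F(x)=\sigma_L(A^{(L)}\cdots\sigma_1(A^{(1)}x))$ with
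$$\|A^{(l)}\|_\sigma\le s_l,\qquad \|(A^{(l)}-M^{(l)})^\top\|_{2,1}\le a_l .$$
The $M^{(l)}$ are fixed reference matrices, and the second constraint bounds the sum of the Euclidean norms of the rows of $A^{(l)}-M^{(l)}$. The activations are 1-Lipschitz and vanish at zero. Inputs satisfy $\|x\|\le B_x$, and $W$ is the largest width. Put
$$S=B_x\prod_{l=1}^Ls_l,\qquad \Gamma=S\Big[\sum_{l=1}^L(a_l/s_l)^{2/3}\Big]^{3/2}.$$
Every output has norm at most $S$. We assume $\Gamma,R\ge1$. The notation $\tilde O$ hides polylogarithmic factors in $n,k,N,W,\Gamma,R$, and $c_0,C$ denote positive absolute constants. We make the usual measurability assumptions.

**Definition 2 (Instances).** $\mathcal P(R,\lambda)$ is the set of instances with uniform $\rho$ for which some $F\in\mathcal F_{\mathcal A}$ satisfies $\|F(x)\|\le R$ almost surely and $\mathrm L_{\rm un}(F)\le k\lambda/N$.

Given $F$, let $f$ be $F$ followed by projection onto the ball of radius $R$. A *probe* is a family of scores $\psi_{ab}=-\psi_{ba}$, indexed by distinct classes, each affine in $f(x)$. Its margin is $\mu(x,a)=\min_{b\ne a}\psi_{ab}(x)$. Its classifier returns the unique $a$ with $\mu(x,a)>0$, and abstains if there is none.

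### 4.3 Basic Bound

Let $(x_i,c_i)_{i\le n}$ be a labeled pool. For distinct $i,i'$ in the same class, let $H(i,i')$ be the expected hinge loss of $F$ with anchor $x_i$, positive $x_{i'}$, and $k$ negatives drawn uniformly with replacement from the pool points of other classes. Set $H=0$ for all other pairs, and also if there are no such negatives. Define
$$\widehat{\mathrm L}_{\rm pool}(F)=\frac N{n^2}\sum_{i,i'}H(i,i'),\qquad \hat\lambda=\frac Nk\,\widehat{\mathrm L}_{\rm pool}(F).$$
For a balanced pool, $\widehat{\mathrm L}_{\rm pool}$ is $1-N/n$ times the average loss over all tuples.

**Theorem 1.** *Let $\rho$ be arbitrary, $k\le N$ and $1\le r\le R$. With probability at least $1-\delta$ over an i.i.d. labeled pool of size $n$, the following holds for every $F\in\mathcal F_{\mathcal A}$ whose outputs on the pool have norm at most $R$. The classifier $h$ of the probe constructed from the pool in Lemma 2 satisfies*
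$$\operatorname{err}(h)\le72\Big[\hat\lambda\Big(1+\frac N{r^2}\Big)\Big]^{1/3}+\tilde O\Big(\frac{r^2\Gamma^2+N^2R^2/r^2}{n}\Big)+\frac{3\log(1/\delta)}n .$$

**Remark 1.** The network is not retrained, and the probe is obtained by convex programming and sampling. The number $1/r$ is the accuracy to which the network is covered. At $r=1$ the complexity is $\Gamma^2+N^2R^2$, so the architecture enters exactly as in ordinary classification and is no longer multiplied by $R$. For $N\le\Gamma R$, the choice $r^2=\max\{1,NR/\Gamma\}$ gives complexity at most $\Gamma^2+2N\Gamma R$.

### 4.4 Downstream Classification

The next result uses only $n$ i.i.d. tuples, without labels. Its learners know $N$ and $R$, and they fit the encoder and the probe jointly.

**Theorem 2.** *(a) Let $k\le N$. For each $1\le r\le R$, there is a learner which, on every instance in $\mathcal P(R,\lambda)$, achieves*
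$$\mathbb E\operatorname{err}^*(\hat h)\le C\Big[\lambda\Big(1+\frac N{r^2}\Big)\Big]^{1/3}+\tilde O\Big(\frac{r^2\Gamma^2+N^2R^2/r^2}{n}\Big). \tag{2}$$
*There is also a learner which achieves*
$$\mathbb E\operatorname{err}^*(\hat h)\le C\lambda+\tilde O\Big(\frac{\Gamma^2R^2+N}n\Big). \tag{3}$$

*(b) Let $\rho$ and $k$ be arbitrary. Suppose that some $F\in\mathcal F_{\mathcal A}$ has zero risk and $\|F(x)\|\le R$ almost surely. There is a learner whose output $\hat f$, a network followed by a nonlinear head, satisfies*
$$\mathbb E\,\mathrm L_{\rm un}(\hat f)\le\tilde O\Big(\frac{\min\{\Gamma^2+N\Gamma R,\ \Gamma^2R^2+N\}}n\Big).$$

### 4.5 Lower Bounds

**Theorem 3.** *Fix $L\ge4$ and positive $B_x,s_l,a_l$ with $a_1\ge s_1$. Let $C\le R\le S$, let $N\le c_0S^2R^2$ be even, and let $k\le N$, $\lambda\ge0$ and $n\ge1$. Put*
$$\Phi=\min\Big\{1,\ \lambda^{1/3}+\frac{S^2+NSR}n,\ \lambda+\frac{S^2R^2}n\Big\}.$$
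*There are widths polynomial in $n$ and $S$, and reference matrices, such that the following holds for ReLU networks with a linear output layer.*

- *Every learner returning a classifier has $\mathbb E\operatorname{err}^*(\hat h)\ge c_0\Phi$ on some instance in $\mathcal P(R,\lambda)$.*
- *Every learner returning an arbitrary encoder has $\mathbb E\,\mathrm L_{\rm un}(\hat f)\ge c_0(k/N)\Phi$ on some such instance.*

*Both statements remain true if the class of each anchor is revealed.*

**Corollary 1 (Minimax rate).** *In the setting of Theorem 3, suppose that $\Gamma=O(S)$, as is the case for fixed depth and $a_l=O(s_l)$. Take $R=S$, so that outputs are unrestricted. The minimax downstream error, in the worst case over references and polynomial widths, is*
$$\tilde\Theta\Big(\min\Big\{1,\ \lambda^{1/3}+\frac{NS^2}n,\ \lambda+\frac{S^4}n\Big\}\Big).$$

*Proof.* The lower bound is Theorem 3. For the upper bound, assume $\lambda\le1$. Use (3), and also (2) with $r=\sqrt N$ if $N\le S^2$. If $N>S^2$, the third expression is already smaller than the second. ∎

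**Remark 2.** For $N\ll S^2$, the minimax learning curve has a plateau. It falls as $NS^2/n$ until it reaches $\lambda^{1/3}$. It stays there until $n\approx S^4\lambda^{-1/3}$, and then falls as $S^4/n$ to $\lambda$. For $N\ge S^2$, the square is necessary even at zero risk.

**Remark 3.** When $\Gamma=O(S)$, the bounds also match for every $R\le S$ if $\lambda=0$ or $N=O(1)$. For $\lambda=0$ and $k=N$, they determine the minimax unsupervised risk as well.

We finally turn to the learners covered by the earlier bounds.

**Theorem 4.** *Let $L\ge2$, $a_1\ge s_1$, $10\le R\le S$ and $k=1$. The following hold for suitable widths and references.*

*(a) For ReLU networks and $N=2$, there is an instance in $\mathcal P(R,0)$ on which, with probability at least $0.9$, some $F\in\mathcal F_{\mathcal A}$ with $\|F\|\le R$ satisfies*
$$\mathrm L_{\rm un}(F)-\widehat{\mathrm L}_{\rm un}(F)\ge\tfrac12\min\Big\{1,\frac{SR}{100\sqrt n}\Big\}.$$
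*This also holds for the hinge loss clipped at $1$. The output of $F$ is independent of the class. If $n\le(SR/100)^2$, then $F$ has zero empirical risk.*

*(b) For identity activations, $N=3$ and $4n+3\le(SR/100)^2$, every learner returning a linear encoder has $\mathbb E\,\mathrm L_{\rm un}(\hat f)\ge1/24$ on some instance in $\mathcal P(R,0)$.*

**Remark 4.** Part (a) shows that Theorems 1 and 2 of Hieu et al. (2025) are tight in $S$ and $R$ as uniform convergence bounds. When $\Gamma=O(S)$, our Theorem 2 learns both examples from $\tilde O(S^2)$ tuples. The networks in (a) have hidden width two. Hence the size parameter in Theorem 4 of that paper must be read as the number of weights, and not the number of neurons.

## 5 Conclusion and Further Works

We have determined when deep contrastive learning must pay for the square of the spectral product. A single product, together with a factor $N$ in the sample size, suffices to reach error $\lambda^{1/3}$. Going substantially below that level requires the square.

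Some questions remain. For $R\ll S$, $\lambda>0$ and large $N$, optimizing (2) leaves a term $(\lambda N\Gamma^2/n)^{1/4}$ that our lower bound does not match. We have not addressed the optimality of the ratio $\Gamma/S$, or the sharp downstream rate for unbalanced classes or $k>N$. Finally, the learners of Theorem 2 are not claimed to be computationally efficient.

## Appendix A: Covering Number Bounds

We use two published results. Both concern an arbitrary set of $m$ points, and $\tilde O$ here also hides logarithms of $m$ and $1/\epsilon$.

**Proposition 1** (Hieu et al., 2025, Appendix D). *The class $\mathcal F_{\mathcal A}$ has an $\epsilon$-cover in the metric $\max_i\|F(x_i)-F'(x_i)\|$ of log-cardinality $\tilde O(\Gamma^2/\epsilon^2)$.*

**Proposition 2** (Zhang, 2002). *On vectors of norm at most $R$, the functionals $u\mapsto w^\top u$ with $\|w\|\le\alpha$ have a sup-norm $\epsilon$-cover of log-cardinality $\tilde O(\alpha^2R^2/\epsilon^2)$.*

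Set $T=\lceil8(R/r)^2\log(8N^2)\rceil$. Our probes may use inputs from the sample, which we call *prototypes*.

**Definition 3.** In an *$r$-probe*, each pair of classes has a score of one of two types:

1. $\psi_{ab}(x)=w^\top f(x)+\theta$, with $\|w\|\le1/r$ and $|\theta|\le R$;
2. $\psi_{ab}(x)=w^\top f(x)$, with $w=\frac1T\sum_{t=1}^T(f(p_t)-f(q_t))$ for prototypes $p_t,q_t$, and $\|w\|\le9r$.

In a *simple probe*, each class $a$ has at most one prototype $p_a$, and $\psi_{ab}(x)=(f(p_a)-f(p_b))^\top f(x)$. If only $a$ has a prototype, then $\psi_{ab}=1$. If neither has one, then $\psi_{ab}=0$.

Let $Z,Z_1,\dots,Z_n$ be i.i.d., each consisting of at most $k+2$ inputs and possibly a label. A *criterion* is a real function $G(\psi,Z)$ that changes by at most $t$ when all scores at the inputs of $Z$ change by at most $t$. We often omit $\psi$.

**Lemma 1.** *For a criterion $G$, define*
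$$Y_1=\sup\big[n\,\mathbb P(G(Z)\le0)-2\#\{j:G(Z_j)<\tfrac12\}\big],$$
$$Y_2=\sup\big[\#\{j:G(Z_j)\ge\tfrac12\}-2n\,\mathbb P(G(Z)>0)\big].$$
*The suprema run over $F\in\mathcal F_{\mathcal A}$ and over either its $r$-probes or its simple probes. Then $\mathbb Ee^{Y_i/3}\le e^D$ for $i=1,2$, where*
$$D=\tilde O(r^2\Gamma^2+N^2R^2/r^2)\ \text{ for $r$-probes},\qquad D=\tilde O(\Gamma^2R^2+N)\ \text{ for simple probes}.$$

*Proof.* **1. Fixing the prototypes.** A *pattern* specifies the type of each score and the positions of the prototypes in the sample. There are $e^{\tilde O(q)}$ patterns, each with at most $q$ prototypes. Here $q=N^2T$ for $r$-probes and $q=N$ for simple probes.

Fix a pattern and condition on the at most $q$ sample elements containing its prototypes. Deleting these elements, and reducing $n$ accordingly, lowers each supremum by at most $q$. The remaining elements are i.i.d., and the class of scores is now fixed.

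**2. Covering the scores.** Consider the prototypes and any $2n(k+2)$ further inputs. By Proposition 1 and the nonexpansiveness of projection, $f$ is within $\epsilon$ on these points of one of $e^{\tilde O(\Gamma^2/\epsilon^2)}$ functions $g$ with $\|g\|\le R$.

For simple probes, take $\epsilon=1/(20R)$. Replacing $f$ by $g$ changes each score by at most $4R\epsilon=1/5$.

For $r$-probes, take $\epsilon=1/(90r)$. Let $w^g=0$ for type 1. For type 2, let $w^g$ be the prototype average computed with $g$, and let $\theta=0$. In both cases $\zeta=w-w^g$ has norm at most $1/r$, and
$$\psi_{ab}(x)=(w^g)^\top g(x)+\big[\zeta^\top g(x)+\theta\big]+w^\top(f(x)-g(x)).$$
The first term is determined by $g$. The last has absolute value at most $1/10$. By Proposition 2 and a grid for $\theta$, the bracket has a $1/10$-cover of log-cardinality $\tilde O(R^2/r^2)$. Taking a product over pairs, we obtain a $1/5$-cover of all scores whose log-cardinality has the order claimed for $D$.

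**3. Symmetrization.** For a cover element $\bar\psi$, let $\chi(Z)=\mathbf 1\{G(\bar\psi,Z)<1/4\}$. If $\bar\psi$ approximates $\psi$, then
$$\mathbf 1\{G(\psi,Z)\le0\}\le\chi(Z)\le\mathbf 1\{G(\psi,Z)<\tfrac12\}.$$
Introduce a ghost sample $(Z_j')$ and choose the cover symmetrically on both samples. By Jensen's inequality, the exponential moment of the first supremum is at most
$$\mathbb E\sum_{\bar\psi}\prod_j\exp\big((\chi(Z_j')-2\chi(Z_j))/3\big).$$
Swap each pair $Z_j,Z_j'$ independently with probability $1/2$. Each factor then has mean $1$, $e^{-1/3}$ or $(e^{1/3}+e^{-2/3})/2$, all of which are at most $1$. The display is therefore at most the bound on the size of the cover.

For $Y_2$, use $1-\chi$ and exchange the two samples. Multiplying by $e^{q/3}$ and summing over patterns completes the proof. ∎

## Appendix B: Basic Bound

### B.1 From Contrastive Loss to Separation

Fix a labeled pool of size $n$, an integer $k\le N$, and a network whose outputs $u_i=F(x_i)$ have norm at most $R$. Let $I_a=\{i:c_i=a\}$. A point is *bad* for a probe if $\mu(x_i,c_i)<1/2$. The next lemma is our robust form of (1).

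**Lemma 2.** *(i) For $1\le r\le R$, there is an $r$-probe with at most $36n[\hat\lambda(1+N/r^2)]^{1/3}+2N^2T$ bad points.*

*(ii) If $\hat\lambda=0$, or if $|I_a|\ge n/(2N)$ for all $a$, there is a simple probe with at most $N+24n\hat\lambda$ bad points.*

*Proof.* **1. Splitting the violations.** For $c_i=c_{i'}\ne c_j$, put
$$V(i,i',j)=\big(1-u_i^\top(u_{i'}-u_j)\big)_+.$$
Let $V'(i,i',j)=(V(i,i',j)-2H(i,i'))_+$ if $i\ne i'$, and let $V'=0$ otherwise. Since $V\le3R^2$,
$$V(i,i',j)\le2H(i,i')+V'(i,i',j)+3R^2\,\mathbf 1\{i=i'\}. \tag{4}$$

Fix $i\ne i'$ and write $H=H(i,i')$, the expected maximum of $k$ independent values of $V$. By Markov's inequality, any $k-1$ of these values are all at most $2H$ with probability at least $1/2$. Consider the $k$ disjoint events on which exactly one specified value exceeds $2H$. They give $H\ge\frac k2\mathbb E_jV'$, so $\sum_jV'(i,i',j)\le2nH/k$. Using $k\le N$, we obtain
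$$\Sigma:=\sum H=\frac{n^2k\hat\lambda}{N^2}\le\frac{n^2\hat\lambda}N,\qquad \Sigma':=\sum V'\le\frac{2n^3\hat\lambda}{N^2}. \tag{5}$$

**2. Proof of (ii).** Choose $p_a$ uniformly and independently from each nonempty $I_a$. A bad point $i\in I_a$ other than $p_a$ satisfies
$$2H(i,p_a)+\sum_{b\ne a}V'(i,p_a,p_b)>\tfrac12.$$
If $\hat\lambda=0$, there is no such point. Otherwise, the expected sum of the left side over all points is at most $2\Sigma(2N/n)+\Sigma'(2N/n)^2\le12n\hat\lambda$. This proves (ii).

**3. Near and far pairs.** For (i), set
$$\beta=\big[\hat\lambda(1+N/r^2)\big]^{1/3}+\frac{NR^2}{r^2n},\qquad\kappa=\frac{\beta n}N .$$
Since $36NR^2/r^2\le N^2T$, it suffices to obtain at most $36\beta n+N^2T$ bad points. We may assume $\beta\le1$. Then (5) gives
$$\frac\Sigma\kappa\le\beta n,\qquad\frac{\Sigma'}{\kappa^2}\le2\beta n,\qquad\frac{N\Sigma'}{\kappa^2}\le2r^2\beta n,\qquad\frac{R^2}\kappa\le r^2. \tag{6}$$

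Let $K_a$ be the set of convex combinations of $\{u_i:i\in I_a\}$ with all weights at most $1/\kappa$. Call a pair $a\ne b$ *near* if $K_a$ and $K_b$ contain points at distance at most $7r$. Call it *far* otherwise, including when one of the sets is empty.

**4. One small deletion separates all far pairs.** For each ordered far pair, choose a nonnegative measure $\nu_{ab}$ on $I_a$, of mass $m_{ab}$, subject to
$$m_{ab}=m_{ba},\qquad\Big\|\sum_i\nu_{ab}(i)u_i-\sum_j\nu_{ba}(j)u_j\Big\|\le r\,m_{ab},\qquad\sum_b\nu_{ab}(i)\le1 .$$
The feasible set is nonempty and compact. Choose a point of it maximizing $\sum_{a,b}m_{ab}$, and delete every $i$ for which the last constraint is tight.

For each far pair, the convex hulls of the undeleted points are more than $r$ apart. Otherwise, we could add a small multiple of the two witnessing convex combinations and increase the objective. The bisecting hyperplane therefore gives a type 1 score that is at least $1/2$ on the undeleted points of $I_a$ and at most $-1/2$ on those of $I_b$. If one side is empty, a constant score does this.

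The number of deleted points is at most $\sum m_{ab}$. We claim that this sum is at most $4\beta n$.

Suppose not. First discard every pair with $m_{ab}<\kappa/N$. Then, while some class has $0<\sum_bm_{ab}<\kappa$, discard all pairs involving it. These steps remove mass at most $N\kappa$ and $2N\kappa$, respectively. The remaining total mass $m$ thus exceeds $\beta n$.

For the remaining pairs and classes, let $\nu_a=\sum_b\nu_{ab}$, of mass $m_a\ge\kappa$. Let $v_{ab}$ and $\bar v_a$ be the means of the $u_i$ under the normalized measures $\nu_{ab}$ and $\nu_a$. Then $\bar v_a\in K_a$. Using $\sum_bm_{ab}(v_{ab}-\bar v_a)=0$ and $m_{ab}=m_{ba}$, we have
$$\sum_{a,b}m_{ab}\|v_{ab}-\bar v_a\|^2=\frac12\sum_{a,b}m_{ab}\|v_{ab}-v_{ba}\|^2-\sum_{a,b}m_{ab}\,v_{ab}^\top(\bar v_a-v_{ba}). \tag{7}$$
The first term on the right is at most $r^2m/2$. By multilinearity, (4) and (6), the second term, including its sign, is at most
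$$\sum_{a,b}\sum_{i,i',j}\nu_{ab}(i)\frac{\nu_a(i')}{m_a}\frac{\nu_{ba}(j)}{m_{ab}}V(i,i',j)\le\frac{2\Sigma}\kappa+\frac{N\Sigma'}{\kappa^2}+\frac{3R^2m}\kappa\le7r^2m .$$
For the $H$ term and the diagonal term, we first summed over $j$ and $b$. For the $V'$ term, we used that a triple determines $(a,b)$ and has weight at most $N/\kappa^2$.

Hence some remaining pair satisfies $\|v_{ab}-\bar v_a\|^2+\|v_{ba}-\bar v_b\|^2\le15r^2$. For this pair,
$$\|\bar v_a-\bar v_b\|\le(1+\sqrt{30})\,r<7r.$$
This contradicts its being far, and the claim follows.

**5. Prototypes for the near pairs.** For each near pair, choose weights $\alpha_{ab}$ on $I_a$ and $\alpha_{ba}$ on $I_b$ that witness nearness. We sample from them using randomness shared within each class.

For each class $a$, independently draw an i.i.d. uniform sequence $(i^a_s,\omega^a_s)_{s\ge1}$ in $[n]\times[0,1]$. The pair $(a,b)$ accepts step $s$ if $\omega_s^a<\kappa\,\alpha_{ab}(i_s^a)$, which has probability $\kappa/n$. Let $p_{ab,1},\dots,p_{ab,T}$ be its first $T$ accepted indices. They are i.i.d. with law $\alpha_{ab}$ and independent of the $p_{ba,t}$. Put
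$$w_{ab}=\frac1T\sum_t(u_{p_{ab,t}}-u_{p_{ba,t}}).$$

Let $\bar s=\lceil2Tn/\kappa\rceil\le3Tn/\kappa$. By the Chernoff bound, a given ordered pair needs more than $\bar s$ steps with probability at most $e^{-T/4}$. The average of its prototypes has expected distance at most $R/\sqrt T\le r/2$ from its mean. By McDiarmid's inequality, this distance exceeds $r$ with probability at most $e^{-Tr^2/(8R^2)}$. Both probabilities are at most $1/(8N^2)$. So, with probability at least $3/4$, all pairs finish within $\bar s$ steps and all $\|w_{ab}\|\le9r$.

On this event, use the type 2 scores $w_{ab}^\top f(x)$. If $i\in I_a$ is not a prototype, (4) shows that every $b$ near $a$ satisfies $1-w_{ab}^\top u_i\le X_i$, where
$$X_i=\frac2T\sum_{s\le\bar s}H(i,i_s^a)+\frac1T\sum_{b'\text{ near }a}\ \sum_tV'(i,p_{ab',t},p_{b'a,t}).$$
The shared sequence is what allows the first term to be counted only once. By (6),
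$$\mathbb E\sum_iX_i\le\frac{6\Sigma}\kappa+\frac{\Sigma'}{\kappa^2}\le8\beta n .$$
By Markov's inequality, some outcome in the above event has $\sum_iX_i\le16\beta n$. For it, at most $32\beta n$ points have $X_i>1/2$.

Every bad point is deleted, is a prototype, or has $X_i>1/2$. There are at most $4\beta n+N^2T+32\beta n$ such points. ∎

### B.2 Proof of Theorem 1

Apply Lemma 1 to $G(x,c)=\mu(x,c)$, for which $\mathbb P(G\le0)=\operatorname{err}(h)$. With probability at least $1-\delta$, we have $Y_1\le3D+3\log(1/\delta)$. On this event, every network and every $r$-probe with $B$ bad points satisfy
$$\operatorname{err}(h)\le\frac{2B+3D+3\log(1/\delta)}n.$$
Substitute the bound of Lemma 2(i). ∎

## Appendix C: Proof of Theorem 2

### C.1 Part (a)

We may assume $n\ge8N\log(nN)$, since the bounds are otherwise trivial.

**1. The learner.** For a tuple $Z$ and a nonempty $U\subseteq[N]$, define the criteria
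$$G_0(Z)=\max_a\min\{\mu(x,a),\mu(x^+,a)\},\qquad G_U(Z)=\max_{a\in U}\mu(x,a).$$
The learner minimizes
$$J=\frac1n\#\{j:G_0(Z_j)<\tfrac12\}+\max_{U\subseteq[N]}\Big[\frac{|U|}{2N}-\frac1n\#\{j:G_U(Z_j)\ge\tfrac12\}\Big],$$
where the bracket is zero for $U=\emptyset$. It minimizes over networks and $r$-probes for (2), and over networks and simple probes for (3). Both terms of $J$ are nonnegative, and $J$ takes finitely many values. Let $\hat J$ be its minimum.

**2. The minimum is small.** Let $F$ be the network in Definition 2. For the analysis, regard the $2n$ anchors and positives as a pool, labeled by their latent classes.

Condition on which tuples have class $a$. The anchor–positive pairs of the other tuples are i.i.d., and each of their two coordinates has law $\bar{\mathcal D}_a$. Any $k$ negatives from the pool lie in at most $k$ such pairs. Bound their largest violation by the largest over those anchors plus the largest over those positives. For distinct $i,i'$ of class $a$, this shows that the conditional mean of $H(i,i')$ is at most twice the risk of $F$ given class $a$.

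Two pool points both have class $a$ with probability $1/N^2$, or $1/N$ if they come from the same tuple. Therefore
$$\mathbb E\sum H\le2\,(4n^2/N+2n)\,\mathrm L_{\rm un}(F),\qquad\text{and so}\qquad\mathbb E\hat\lambda\le3\lambda .$$

Let $B$ be the smallest number of bad pool points among the allowed probes on $F$. For $r$-probes, Lemma 2(i) and Jensen's inequality give
$$\mathbb EB\le72n[3\lambda(1+N/r^2)]^{1/3}+2N^2T.$$
For simple probes, the size condition of Lemma 2(ii) fails with probability at most $Ne^{-n/(8N)}\le1/n$. Hence $\mathbb EB\le N+2+144n\lambda$.

Let $c_j$ be the class of tuple $j$, and put $X_U=n|U|/N-2\#\{j:c_j\in U\}$. Evaluating $J$ at a probe with $B$ bad points gives
$$\hat J\le\frac{2B}n+\frac{\max_UX_U}{2n}.$$
Since $1-e^{-2/3}\ge1/3$, we have $\mathbb Ee^{X_U/3}\le1$, and thus $\mathbb E\max_UX_U\le3N\log2$. Consequently,
$$\mathbb E\hat J\le2(\mathbb EB+N)/n. \tag{8}$$

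**3. A small objective implies a small error.** Let $\hat h$ be the selected classifier and let $\eta=\mathbb P(G_0\le0)$. Let $Y_1$ be as in Lemma 1 for $G_0$. Let $Y_2$ be the maximum of zero and the second suprema of Lemma 1 for all the $G_U$. Then
$$\mathbb EY_1\le3D,\qquad\mathbb EY_2\le3(D+N),\qquad\eta\le2\hat J+Y_1/n.$$

Let $\pi(c)\in[N]$ maximize $\mathcal D_c(\hat h=a)$ over $a$. Since $x$ and $x^+$ are conditionally independent,
$$\mathbb P(\hat h(x)=\pi(c))\ge\mathbb E_c\sum_a\mathcal D_c(\hat h=a)^2=1-\eta .$$
Take $U=[N]\setminus\pi([N])$. Then $\mathbb P(\hat h(x)\in U)\le\eta$, so
$$|U|/(2N)\le\hat J+2\eta+Y_2/n.$$
Changing $\pi$ on $|U|$ classes makes it a permutation. Hence
$$\operatorname{err}^*(\hat h)\le\eta+|U|/N\le12\hat J+(5Y_1+2Y_2)/n .$$
Taking expectations and using (8) proves (2) and (3). ∎

### C.2 Part (b)

Use the criterion
$$G(Z)=\max_a\min\Big\{\mu(x,a),\ \mu(x^+,a),\ \min_i\max_{b\ne a}\mu(x_i^-,b)\Big\}.$$
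The learner minimizes $\#\{j:G(Z_j)<1/2\}$. It returns the basis vector $\hat f(x)=e_{\hat h(x)}$, or zero on abstention. The hinge loss of $\hat f$ is at most $2$, and it vanishes when $G>0$.

Regard all $n(k+2)$ inputs as a pool. Given their latent labels, they are independent with their class-conditional laws. Zero population risk thus implies $V(i,i',j)=0$ almost surely whenever $i\ne i'$.

Apply Lemma 2 with one negative and $\hat\lambda=0$. It gives an $r$-probe with $B\le2N^2T$ bad points and a simple probe with $B\le N$. Each bad point spoils at most one tuple. Lemma 1 now gives
$$\mathbb E\,\mathrm L_{\rm un}(\hat f)\le2(2B+3D)/n.$$

Simple probes yield the second expression in the minimum. If $N\le\Gamma R$, then $r^2=\max\{1,NR/\Gamma\}$ yields the first. If $N>\Gamma R$, the second expression is at most twice the first. ∎

## Appendix D: Proof of Theorem 3

### D.1 A Family of Instances

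Take a simple $\Delta$-regular bipartite graph on the $N$ classes, where $1\le\Delta\le N/2$. Write its edges as $e=(a,b)$, with $a$ on the left. Each class $c$ has one *main point* $x_c$. Each edge has $2m$ *hard points* $x_{e,i,\tau}$, with $i\in[m]$ and $\tau=\pm1$.

An instance is indexed by $Q=N\Delta m/2$ signs $\xi_{e,i}$. For $x=x_{e,i,\tau}$, put $y_x=\tau\xi_{e,i}$. The point belongs to class $a$ if $y_x=1$, and to class $b$ otherwise. Every class thus has exactly $\Delta m$ hard points.

Let $\rho$ be uniform. Let $\mathcal D_c$ put mass $1-\beta$ on $x_c$ and spread mass $\beta$ uniformly over the hard points of class $c$. Each hard point has overall mass $\beta/(2Q)$.

**Lemma 3.** *Let $\xi$ be uniform and $\beta\le\min\{1/2,\,Q/(8n)\}$. Even when anchor classes are revealed, every learner satisfies $\mathbb E\operatorname{err}^*(\hat h)\ge\beta/16$ and $\mathbb E\,\mathrm L_{\rm un}(\hat f)\ge k\beta/(64N)$.*

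*Proof.* Flipping $\xi_{e,i}$ exchanges two points between the endpoints of $e$. If the anchor class is not an endpoint, the law of the tuple is unchanged. Otherwise, the two laws agree on tuples containing neither point. Their total variation distance is therefore at most
$$\frac2N\Big(2+\frac k{N-1}\Big)\frac\beta{\Delta m}\le\frac{4\beta}Q .$$
For $n$ tuples it is at most $1/2$. Hence, for any estimator of $\xi$, the fraction $\phi$ of incorrect signs satisfies $\mathbb E\phi\ge1/4$.

Given $\hat h$, estimate $\xi_{e,i}=1$ exactly when $\hat h(x_{e,i,1})=\hat h(x_a)$. Let $\varepsilon=\operatorname{err}^*(\hat h)$. Under the best permutation, at most $2N\varepsilon$ main points are misclassified, and their classes touch at most a fraction $4\varepsilon$ of the edges. On every other edge, an incorrect sign implies that $x_{e,i,1}$ is misclassified. So $\varepsilon\ge\frac\beta2(\phi-4\varepsilon)$, which gives $\varepsilon\ge\beta\phi/4$.

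Given $\hat f$, estimate $\xi_{e,i}=1$ exactly when $\hat f(x_{e,i,1})^\top(\hat f(x_a)-\hat f(x_b))>0$. Suppose this is incorrect and the anchor is $x_{e,i,1}$. The loss is at least $1$ if the positive is the main point and some negative is the main point of the other endpoint. This has conditional probability at least
$$\tfrac12\big[1-(1-\tfrac1{2N})^k\big]\ge\frac k{8N}.$$
Thus $\mathrm L_{\rm un}(\hat f)\ge k\beta\phi/(16N)$. ∎

### D.2 Realization by ReLU Networks

Let $\mathsf u_c$ (one per class) and $\mathsf w_x$ (one per hard point) be orthonormal. For a hard point $x$ on edge $e$, define
$$\mathsf z_e=\frac1{\sqrt{2m}}\sum_{x'\text{ on }e}y_{x'}\mathsf w_{x'},\qquad\mathsf v_x=\sqrt{2m}\,\Big(\mathsf w_x-\frac1{2m}\sum_{x'\text{ on }e}\mathsf w_{x'}\Big).$$
The labels on an edge sum to zero. Hence, for $x,x'$ on $e$,
$$\|\mathsf z_e\|=1,\qquad\mathsf z_e^\top\mathsf v_x=y_x,\qquad\mathsf v_x^\top\mathsf v_{x'}=2m\,\mathbf 1\{x=x'\}-1. \tag{9}$$

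**Lemma 4.** *There is an absolute constant $C_1$ such that the following holds with $S_0=S/(3C_1^4)\ge1$. Let $g$ be a map on the points that does not depend on $\xi$, with $\|g\|\le S_0$. Let $r\ge1$ and $\iota\in\{0,1\}$. There are input encodings and reference matrices, independent of $\xi$, for which $g\in\mathcal F_{\mathcal A}$. If $Q\le r^2S_0^2$, then $\mathcal F_{\mathcal A}$ also contains, for every $\xi$, the map*
$$F_\xi(x_c)=g(x_c),\qquad F_\xi(x)=g(x)+\frac{y_x}r(\mathsf u_a-\mathsf u_b+\iota\,\mathsf z_e)\quad\text{for $x$ on }e=(a,b).$$

*Proof.* **1. Multiplication.** Call a vector *flat* if its coordinates have equal absolute values. For $p\in\mathbb R^d$ and $q\in\mathbb R^{d'}$, set
$$\operatorname{Mul}(p,q)_{ij}=\frac12\Big|\frac{p_i}{\sqrt{d'}}+\frac{q_j}{\sqrt d}\Big|-\frac12\Big|\frac{p_i}{\sqrt{d'}}-\frac{q_j}{\sqrt d}\Big| .$$
For nonzero flat vectors, $\operatorname{Mul}(p,q)=p\otimes q/\max\{\|p\|,\|q\|\}$. The maps $p\mapsto(p_i/\sqrt{d'})_{ij}$ and $q\mapsto(q_j/\sqrt d)_{ij}$ are isometries. So $\operatorname{Mul}$ is computed by one bias-free hidden ReLU layer whose two matrices have absolutely bounded spectral norms. The same is true of the identity map.

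**2. Inputs.** Assign distinct columns $h_c,h_e$ of a normalized Hadamard matrix to the classes and edges. These columns are flat and orthonormal. Encode $x=x_{e,i,\tau}$ as
$$\big(g(x),\ h_a,\ h_b,\ h_e,\ S_0\tau\,\mathbf e_{(e,i)},\ S_0\,\mathbf e_e\big),$$
where $\mathbf e$ denotes a standard basis vector. Encode $x_c$ as $(g(x_c),0,\dots,0)$. All norms are at most $3S_0$.

**3. First layer.** A linear map copies the first four blocks. From the last two, it computes
$$t=y_x/r\qquad\text{and}\qquad q=\big(\tau'\xi_{e,i'}\big)_{i',\tau'}\big/\big(r\sqrt{2m}\big).$$
The vector $q$ is flat and has norm $1/r$. The row for $t$ has norm $\sqrt Q/(rS_0)\le1$. The $2m$ rows for $q$ have norms summing to $\sqrt{2Q}/(rS_0)\le\sqrt2$.

The first layer stores the positive and negative parts of all these outputs. Its $\xi$-dependent rows have norms summing to at most $6$. Its reference matrix is obtained by setting those rows to zero.

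**4. Remaining layers.** These do not depend on $\xi$ and equal their references. The second layer computes $\operatorname{Mul}(h,t)=th$ for $h\in\{h_a,h_b,h_e\}$. The third computes $\operatorname{Mul}(th_e,q)=y_x\,h_e\otimes q$. Both pass along the other quantities that are needed.

Fixed partial isometries send $th_a$, $th_b$ and $y_xh_e\otimes q$ to $t\mathsf u_a$, $t\mathsf u_b$ and $t\mathsf z_e$. The fourth layer can therefore output $F_\xi(x)$. On main points, or when the first layer equals its reference, all products vanish and the output is $g$.

**5. Scaling.** All four matrices have spectral norm at most an absolute constant $C_1\ge6$. Multiply the inputs by $B_x/(3S_0)$, and multiply each of the four matrices by $s_l/C_1$, where $l$ is its position. If $L>4$, fill the extra positions with matrices $s_lI$ acting on nonnegative hidden activations. By homogeneity, the output is multiplied by $S/(3S_0C_1^4)=1$. The first layer is within $(2,1)$-distance $s_1\le a_1$ of its rescaled reference. ∎

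### D.3 Three Encoders

Put $R_0=R/(9C_1^4)$ and $P=S_0R_0$, so that $3R_0\le\min\{R,S_0\}$. The constants in Theorem 3 are chosen so that $R_0\ge1$ and $N\le P^2$. All values of $g$ and $F_\xi$ below have norm at most $3R_0$.

**Encoder I.** Suppose $m\le R_0^2$ and $Qm\le P^2$. Take $r=R_0/\sqrt m$ and $\iota=1$, and set
$$g(x_c)=(r+1/r)\,\mathsf u_c,\qquad g(x)=r(\mathsf u_a+\mathsf u_b+\mathsf v_x).$$
Then $r\ge1$ and $Q\le r^2S_0^2$. By (9), hard points on the same edge satisfy
$$F_\xi(x)^\top F_\xi(x')=r^2\big(1+2m\,\mathbf 1\{x=x'\}\big)+(2+3/r^2)\,y_xy_{x'} .$$
Any other two outputs overlap in at most one coordinate $\mathsf u_c$. The coefficient there is $r+1/r$ for a point of class $c$, and $r-1/r$ otherwise. Thus all same-class inner products are at least $r^2+2$, and all others are at most $r^2$. The risk is zero.

**Encoder II.** Take $\Delta=1$, $\iota=0$ and $1\le r\le R_0$, and suppose $Q\le r^2S_0^2$. On the edge $(a,b)$, put $g=\mathsf u_a+\mathsf u_b$ at hard points and
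$$g(x_a)=\mathsf u_a+\mathsf u_b+r(\mathsf u_a-\mathsf u_b),\qquad g(x_b)=\mathsf u_a+\mathsf u_b-r(\mathsf u_a-\mathsf u_b).$$
Every output has the form $\mathsf u_a+\mathsf u_b+t(\mathsf u_a-\mathsf u_b)$. The sign of $t$ gives the class, with $|t|=r$ at main points and $|t|=1/r$ at hard points.

A negative from another edge gives margin at least $2$. A negative from the partner class gives margin
$$2|t|\,(|t^+|+|t^-|)\ge0, \tag{10}$$
where $t,t^+,t^-$ belong to the anchor, positive and negative. This is at least $2$ unless all three points are hard. The risk is therefore at most $k\beta^3/(N-1)\le2k\beta^3/N$. It is zero if $r=1$.

**Encoder III.** Use the map $g$ of Encoder II itself, with $r=1$ and no restriction on $Q$. Now $t=0$ at hard points. By (10), the loss is at most $1$. It vanishes unless the anchor or the positive is hard and some negative comes from the partner class. The risk is at most $4k\beta/N$.

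### D.4 Choice of Parameters

We produce three families in $\mathcal P(R,\lambda)$, each satisfying the condition of Lemma 3.

**First family.** There are three cases.

- If $N\ge P$, use Encoder I with $m=1$ and $\Delta=\min\{N/2,\lfloor P^2/N\rfloor\}$. Then $Q\ge P^2/4$.
- If $S_0/R_0\le N<P$, use Encoder I with $\Delta=N/2$ and $m=\lfloor P/N\rfloor\le R_0^2$. Then $Qm\le P^2$, $Q\ge NP/8$ and $NP\ge S_0^2$.
- If $N<S_0/R_0$, use Encoder II with $r=1$ and $m=\lfloor2S_0^2/N\rfloor$. Then $S_0^2/2\le Q\le S_0^2$ and $S_0^2>NP$.

The risk is zero in each case. We may therefore take
$$\beta_1=\min\Big\{\frac12,\frac Q{8n}\Big\}\gtrsim\min\Big\{1,\frac{S^2+NSR}n,\frac{S^2R^2}n\Big\}.$$

**Second family.** Use Encoder II with $r=R_0$ and $m=\lfloor2P^2/N\rfloor$, so that $P^2/2\le Q\le P^2$. Take
$$\beta_2=\min\Big\{\frac12,\Big(\frac\lambda2\Big)^{1/3},\frac Q{8n}\Big\}\gtrsim\min\Big\{1,\lambda^{1/3},\frac{S^2R^2}n\Big\}.$$

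**Third family.** Use Encoder III with $m=4n$ and $\beta_3=\min\{1/2,\lambda/4\}$.

We claim that $\beta_1+\beta_2+\beta_3\gtrsim\Phi$. This is clear if one of the minima is attained by its constant. If $S^2R^2/n$ attains either of the two minima on the right, the sum dominates $\lambda+S^2R^2/n$ up to a constant. In the remaining case, it dominates $\lambda^{1/3}+(S^2+NSR)/n$ up to a constant.

Choose the family with the largest $\beta_i$ and apply Lemma 3. All dimensions in the construction are polynomial in $n$ and $S$. ∎

## Appendix E: Proof of Theorem 4

In both parts, $r=R/10\ge1$ and $M^{(1)}=0$, and the later layers equal their references.

**Part (a).** Let $t=\min\{1,SR/(100\sqrt n)\}$ and $m=\lceil50n^2/t\rceil$. An input of class $y=\pm1$ is $\frac{B_x}{\sqrt3}(1,y,\mathbf e_i)$, with $i$ uniform on $[m]$.

Use first-layer rows $\pm v$ with $\|v\|\le s_1/2$, middle layers $s_lI_2$, and last layer $s_L(1,-1)/\sqrt2$. These networks compute every map $\langle w,(1,y,\mathbf e_i)\rangle$ with $\|w\|\le S/5$. In particular they compute $y$, which has zero risk.

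With probability at least $0.9$, the $3n$ sampled indices are distinct. Let $I$ be the set of indices of the positives, and put
$$F=r+\frac tr\,\mathbf 1\{i\in I\}.$$
Its coefficient vector has squared norm $r^2+nt^2/r^2\le2(S/10)^2$, so $F\in\mathcal F_{\mathcal A}$. Also $|F|\le R$, and $F$ does not depend on $y$.

Every training margin equals $t$, so the empirical risk is $1-t$. A fresh positive has its index outside $I$ with probability $1-n/m\ge1-t/2$, and in that case the margin is nonpositive. The gap is therefore at least $t/2$, with or without clipping.

**Part (b).** Let $m=\lfloor(SR/100)^2\rfloor\ge4n+2$, and let $\xi\in\{\pm1\}^m$ be uniform. Inputs have the form $\frac{B_x}{\sqrt2}(1,z_0,z)$. Class 1 has $z_0=0$ and $z=\xi_i\mathbf e_i$, with $i$ uniform. Classes 2 and 3 are the single points $x_2,x_3$ with $z=0$ and $z_0=\pm1$.

Consider the encoder $(r+\langle\xi,z\rangle/r,\ 2z_0)$. As a map of $(1,z_0,z)$, its row norms sum to at most $\sqrt2S/10+2\le S/\sqrt2$, so it lies in $\mathcal F_{\mathcal A}$. It sends the three classes to $(r+1/r,0)$, $(r,2)$ and $(r,-2)$. Hence it has zero risk and output norm at most $R$.

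Let $\hat f$ be the learned linear encoder, and take a fresh tuple of class 1. With probability at least $1-(2n+1)/m\ge1/2$, the index $i$ of its positive occurs neither in the sample nor in its anchor. By linearity,
$$\hat f(x)^\top\Big(\hat f(x^+)-\tfrac12\hat f(x_2)-\tfrac12\hat f(x_3)\Big)$$
is then $\xi_i$ times a quantity independent of $\xi_i$. It is nonpositive with conditional probability at least $1/2$. In that case, at least one of the two equally likely negatives gives loss at least $1$.

The expected risk is thus at least $\frac13\cdot\frac12\cdot\frac12\cdot\frac12=\frac1{24}$, and some $\xi$ attains this bound. ∎
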